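# Sharp Robustness Thresholds for Probit and Logistic Classification with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the choice of likelihood affects the adversarial robustness of Gaussian Process Classification (GPC) models. For a prior of amplitude $s$ and data with kernel margin $\kappa$, we determine the largest constant $\theta_*$ such that the robust error is guaranteed to vanish at all radii below $\theta_*\kappa$, whatever the input dimension. For the Laplace approximation, $\theta_*=1$ throughout a general family of likelihoods. For the exact posterior, and for every fixed point of Expectation Propagation, $\theta_*$ equals $1$ with the logistic likelihood, $(1+s^2)^{-1/2}$ with the probit, and $0$ with lighter tails. Below the threshold we find the exact worst-case exponent of the robust error. The lower bounds come from a limit theorem, which shows that Bayesian averaging pushes the decision boundary away from diffuse clusters and towards tight ones. Fitting the amplitude by marginal likelihood lowers the threshold of the exact posterior to zero for every likelihood in the family.

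## 1 INTRODUCTION

A classifier that is accurate on clean inputs may change its prediction under a small, deliberately chosen perturbation. For Gaussian Process Classification (GPC) models this risk can be measured: Blaas et al. (2020) and Patanè et al. (2022) compute, to any precision, the range of the class probability around a test point. Their framework accepts general monotone likelihoods, and the choice between logistic and probit enters only as a computational matter. Their experiments suggest that Expectation Propagation (EP) yields more robust models than the less accurate Laplace approximation, and that optimising the marginal likelihood helps further. However, a certificate describes one trained model. It does not say which modelling choices will produce a robust one.

In this work we ask whether the likelihood is such a choice. Suppose that the data can be separated with margin $\kappa$ in the kernel's feature space, so that some classifier is safe up to radius $\kappa$. We show that a GPC model with prior amplitude $s$ is guaranteed to learn the following fraction $\theta_*$ of this radius, and no more.

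| Likelihood | Tail index | Laplace | EP and exact posterior |
|---|---|---|---|
| Logistic, and other tails heavier than Gaussian | $1\le p<2$ | $1$ | $1$ |
| Probit | $p=2$ | $1$ | $1/\sqrt{1+s^2}$ |
| Tails lighter than Gaussian | $p>2$ | $1$ | $0$ |

Specifically, with $n$ training points the robust error at radius $\theta\kappa$ is at most $n^{-1+(\theta/\theta_*)^p+o(1)}$ when $\theta<\theta_*$, and this exponent is optimal. When $\theta>\theta_*$, the robust error can tend to one although the clean error tends to zero. In particular, there are distributions on which the Laplace approximation of a probit model is certifiably robust at nearly every test point, while the posterior it approximates has adversarial examples at nearly every test point. The two empirical trends above therefore do not hold in general.

Our contributions are as follows:

- We prove dimension-free robustness guarantees for the exact posterior, the Laplace approximation and all EP fixed points.
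- We identify the large-sample limit of the three classifiers on high-dimensional clusters, and deduce that the thresholds and exponents in our guarantees are optimal.
- We show that fitting the amplitude removes the guarantee for the exact posterior, and that the loss of robustness of the exact probit model sets in at input dimension of order $\log n$.

**Related Work.** Besides the works above, Cardelli et al. (2019) and Smith et al. (2023) certify a given Gaussian posterior. Maeshima and Otsuka (2024) bound the success probability of attacks on a regression-based GP classifier, assuming that its mean is essentially determined by two training points. For Bayesian neural networks, Carbone et al. (2020) argue that posterior averaging defeats gradient attacks, and Feng et al. (2024) dispute the empirical evidence. To our knowledge, no earlier work determines a robustness threshold for the exact GPC posterior or for EP.

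The superior accuracy of EP is documented by Kuss and Rasmussen (2005) and analysed by Dehaene and Barthelmé (2015). Penalised likelihood estimates tend to the maximum-margin classifier for a wide class of losses (Rosset et al., 2003), and our results for Laplace are a large-sample counterpart of this fact. Recent work connects Bayesian methods on a fixed dataset with the same classifier, through variational training (Wenger et al., 2025) or through modes of the large-amplitude posterior (Di Gennaro et al., 2026). The Bayes point is known to differ from it (Buhot et al., 1997; Herbrich et al., 2001), and unequal class variances are known to displace the error-minimising boundary between two Gaussians (Xu et al., 2021). We determine the worst-case cost of such a displacement and show that it depends on the likelihood.

Our proofs borrow from two sources. The passage from training to test points follows PAC-Bayesian and posterior contraction arguments (Ghosal et al., 2000; Langford and Shawe-Taylor, 2002; Seeger, 2002; McAllester, 2003). The mechanism behind the lower bounds is entropic repulsion (Bolthausen et al., 1995). Our three tail regimes parallel those found by Bertacchi and Giacomin (2002) for a free field above a random wall.

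## 2 BAYESIAN CLASSIFICATION AND ITS APPROXIMATIONS

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. We use the kernel $k(x,x')=e^{-|x-x'|^2/2}$, so that distances are measured in length-scales. Write $\|\cdot\|$ for the norm of its reproducing kernel Hilbert space, and $\phi(x)=k(\cdot,x)$. Then
$$\|\phi(x)\|=1,\qquad \|\phi(x)-\phi(x')\|\le|x-x'|.\tag{1}$$
The prior $P_0$ is the centred GP with covariance $s^2k$. The amplitude $s>0$ is fixed except in Section 6.2.

The likelihood of label $y$ is $\sigma(yf(x))$. We assume that $\sigma$ is the distribution function of a positive, even, log-concave and continuously differentiable density $\psi$, with
$$-\log\psi(t)\sim t^p/p\qquad(t\to\infty)$$
for some *tail index* $p\ge1$. The logistic likelihood has $p=1$ and the probit has $p=2$.

Let $L(f)=\prod_i\sigma(y_if(x_i))$, and let $Z=\mathbb E_0L$ be the marginal likelihood. The exact posterior is $L\,dP_0/Z$. We write $q$ for the posterior in use, whether exact or approximate, and
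$$\pi^y(x)=\int\sigma(yf(x))\,q(df)$$
for the class probability.

The Laplace approximation and EP both produce a Gaussian $q$. By EP we mean an arbitrary fixed point of the updates of Minka (2001). We assume neither uniqueness nor convergence of the iteration. Let $\psi_v$ and $\sigma_v$ be the convolutions of $\psi$ and $\sigma$ with $\mathcal N(0,v)$, and set $g_v=\psi_v/\sigma_v$. For both methods, the mean $\mu$ of $q$ satisfies
$$\mu=s^2\sum_i\alpha_iy_i\phi(x_i),\qquad \alpha_i=g_{v_i}(c_i),\qquad m_i:=y_i\mu(x_i)=c_i+v_i\alpha_i.\tag{2}$$
For Laplace, $v_i=0$. For EP, $c_i$ and $v_i\in(0,s^2]$ are the cavity mean and variance of $y_if(x_i)$ (see Opper and Winther, 2000, and Section A of the Supplementary Material).

## 3 ADVERSARIAL ROBUSTNESS AND MARGINS

Let $T$ be the Euclidean ball of radius $\gamma$ around a test point $x$. Following Blaas et al. (2020), we study $\pi^y_{\min}(T)=\min_{x'\in T}\pi^y(x')$. They call $x$ *safe* if the decision is constant on $T$, and *$\delta$-robust* if the class probabilities on $T$ stay within $\delta$ of those at $x$. We fix $\delta\in(0,1/3)$ and treat both notions at once.

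**Definition 1.** (Certifiable and Broken Points) *A labelled point $(x,y)$ is certifiable at radius $\gamma$ if $\pi^y_{\min}(T)\ge1-\delta$. It is broken if $\pi^y(x)\ge1-\delta$ and $\pi^y_{\min}(T)\le\delta$.*

A certifiable point is correctly classified, safe and $\delta$-robust. A broken point is correctly classified, but is neither safe nor $\delta$-robust.

**Definition 2.** (Margin and Robust Error) *A distribution or dataset has margin $\kappa>0$ if some $u$ with $\|u\|=1$ satisfies $yu(x)\ge\kappa$ on its support. The robust error is the probability, over $n$ independent training points and an independent test point, that the test point is not certifiable. We write $R_n(\kappa,\gamma)$ for its supremum over all dimensions and all distributions with margin $\kappa$.*

Our lower bounds on $R_n$ count only broken points, so all results apply equally to safety and to $\delta$-robustness. The margin is the natural unit for $\gamma$. By Eqn (1), the sign of $u$ is safe at every radius below $\kappa$. Conversely, two oppositely labelled points at a small distance $h$ have margin $(1+o(1))h/2$, and no classifier is correct and safe at both beyond radius $h/2$.

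## 4 BOUNDS ON THE ROBUST ERROR

In this section we bound $R_n$ from above. The arguments use no property of the kernel other than Eqn (1). All proofs are in the Supplementary Material.

**Outline of Approach.** The safe radius at a point is at least the height of the latent function there divided by its largest slope. Consider the probit likelihood. Repeating one input $n$ times raises the latent value to about $\sqrt{2\log n}$, the level at which $1-\sigma\approx1/n$. Now spread the $n$ inputs out in high dimension. Each has its own prior fluctuation, of variance up to $s^2$, which the data barely reduce. The posterior clears all of these fluctuations by lifting the whole cluster, to a height of up to $\sqrt{2(1+s^2)\log n}$. The slope is governed by the larger of these two heights, while a test point may only reach the smaller. The Laplace approximation is centred at the mode, which ignores the fluctuations, so for it the two heights coincide.

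**Heights and Slopes.** In general, the larger height is
$$H=\begin{cases}(p\log n)^{1/p}&\text{for Laplace, or if }p<2,\\ \sqrt{2(1+s^2)\log n}&\text{for EP or exact inference, if }p=2,\\ s\sqrt{2\log n}&\text{for EP or exact inference, if }p>2.\end{cases}\tag{3}$$
We set $\theta_*=\lim_n(p\log n)^{1/p}/H$, which gives the values tabulated in Section 1. The first proposition controls the slope.

**Proposition 1.** *Fix $\kappa,\gamma,\epsilon>0$. Uniformly over datasets with margin $\kappa$ and over $|x-x'|\le\gamma$,*
$$q\big(|f(x')-f(x)|>(1+\epsilon)H\gamma/\kappa\big)\to0\qquad(n\to\infty).$$

The second controls the height at a random test point.

**Proposition 2.** *Fix $\kappa>0$ and $0<z<\theta_*$. Uniformly over distributions with margin $\kappa$,*
$$\Pr\big[\,q(yf(x)\le zH)>\delta/2\,\big]\le n^{-1+(z/\theta_*)^p+o(1)}.$$

Together they give the guarantee.

**Theorem 1.** *For exact inference, Laplace and EP, every $\kappa>0$ and every $0<\theta<\theta_*$,*
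$$R_n(\kappa,\theta\kappa)\le n^{-1+(\theta/\theta_*)^p+o(1)}.$$

## 5 OPTIMALITY OF THE BOUNDS

In this section we find the limits of the three classifiers on a family of distributions, and use them to show that Theorem 1 cannot be improved.

**Cluster Model.** Fix distinct centres $o_1,\dots,o_J\in\mathbb R^{d_0}$, labels $\bar y_j$, radii $r_j>0$ and exponents $\lambda_j\in(0,1]$. At sample size $n$, cluster $j$ is chosen with probability $n^{\lambda_j-1+o(1)}$, so constant proportions correspond to $\lambda_j=1$. The label is then $\bar y_j$ and the input is $(o_j,r_j\xi)$, with $\xi$ uniform on the unit sphere of $\mathbb R^{d_n}$.

We identify $o_j$ with $(o_j,0)$ and put $a_j=e^{-r_j^2/2}$. In the three cases of Eqn (3) respectively, let
$$b_j=\lambda_j^{1/p},\qquad b_j=\sqrt{\lambda_j\,\frac{1+s^2(1-a_j^2)}{1+s^2}},\qquad b_j=\sqrt{\lambda_j(1-a_j^2)}.\tag{4}$$
Define
$$F=\arg\min\big\{\|u\| : \bar y_ja_ju(o_j)\ge b_j\text{ for all }j\big\}.\tag{5}$$
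This function is a combination of the $\phi(o_j)$, and equals $a_jF(o_j)$ on cluster $j$. It is thus a hard-margin classifier in which cluster $j$ demands margin $b_j$.

**Theorem 2.** *Assume $d_n\ge\log^4n$. For exact inference it suffices that $d_n/\log n\to\infty$. Then, for every $\eta>0$,*
$$\inf\{\pi^y(x) : yF(x)\ge\eta\}\to1\quad\text{in probability}.$$

Thus EP always has the same limit as the exact posterior. For $p\ge2$, both give wider clusters a larger margin, and Laplace does not. With two clusters the limit is explicit.

**Proposition 3.** *Take a negative cluster centred at $0\in\mathbb R$ and a positive cluster centred at $h>0$, and let $Q=b_+a_-/(b_-a_+)$. Then $F(x)$ has the sign of $x^{(1)}-\gamma_*$, where $x^{(1)}$ is the first coordinate of $x$ and*
$$\gamma_*=\frac1h\log\frac{Q+e^{h^2/2}}{Q+e^{-h^2/2}}.\tag{6}$$

The boundary lies at the midpoint when $Q=1$, and approaches the negative cluster as $Q\to\infty$. Making the negative cluster tight and the positive cluster wide gives the converse of Theorem 1.

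**Theorem 3.** *The following hold for exact inference, Laplace and EP.*

*(i) If $0<\theta<\theta_*$ and $\epsilon>0$, then for every sufficiently small $\kappa$ we have $R_n(\kappa,\theta\kappa)\ge n^{-1+(\theta/\theta_*)^p-\epsilon}$ for all large $n$.*

*(ii) If $\theta>\theta_*$, then for every sufficiently small $\kappa$ we have $R_n(\kappa,\theta\kappa)\to1$.*

The attack in the proof changes one coordinate by a fixed amount, so it has the same size in the $L_1$, $L_2$ and $L_\infty$ norms.

## 6 COMPARISON OF TRAINING PROCEDURES

### 6.1 Likelihood and Inference Scheme

Theorems 1 and 3 rank the two standard likelihoods in the worst case. Under Laplace, the probit is better at every $\theta<1$, with decay exponent $1-\theta^2$ against $1-\theta$. Under EP or exact inference, its exponent is $1-(1+s^2)\theta^2$, so the logistic is better for $1/(1+s^2)<\theta<1$.

The effect does not require a small margin. Take two equally likely clusters with $h=1$, $r_-=0.01$ and $r_+=0.3$. No classifier is correct and safe on both beyond radius $0.53$. Eqn (6) gives the following limiting safe radii, where the last row uses Theorem 4 below.

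| Model | $\gamma_*$ |
|---|---|
| Laplace, any likelihood | 0.489 |
| EP or exact, logistic, fixed $s$ | 0.489 |
| EP or exact, probit, $s=10$ | 0.241 |
| EP or exact, probit, $s=60$ | 0.062 |
| Exact, any likelihood, fitted $s$ | 0.033 |

### 6.2 Amplitude Optimisation

We now let the amplitude depend on the data, and write $Z(s)$ for the marginal likelihood.

**Theorem 4.** *Consider the cluster model with $d_n/\log n\to\infty$ and any tail index.*

*(i) If $Z(s_n)\ge\frac12\sup_sZ(s)$, then the exact posterior satisfies the conclusion of Theorem 2 with $b_j=\sqrt{\lambda_j(1-a_j^2)}$. Consequently, it satisfies Theorem 3(ii) for every $\theta>0$.*

*(ii) If all $\lambda_j=1$, then for any amplitudes $s_n\ge1$ the Laplace mean satisfies $\mu/\|\mu\|\to F/\|F\|$ in probability, with $b_j=1$.*

The protection offered by the logistic likelihood therefore does not survive fitting. For two clusters with $r_-\ll r_+\ll1$, the fitted exact classifier places its boundary arbitrarily close to the tighter cluster. The Laplace boundary stays arbitrarily close to the midpoint.

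### 6.3 Input Dimension

Finally, the loss of robustness requires the dimension to grow, though only slowly.

**Proposition 4.** *Restrict the inputs to a ball of fixed radius in dimension $d=o((\log n)^{2/p})$. Then Theorem 1 holds for the exact posterior with $\theta_*$ replaced by $1$.*

The clusters used for Theorem 3 lie in a ball of fixed radius. For the exact probit model on bounded inputs, the full margin is thus attained when $d\ll\log n$, while the threshold is $(1+s^2)^{-1/2}$ when $d\gg\log n$.

## 7 CONCLUSION

We determined the fraction of the kernel margin that a GPC model is guaranteed to turn into adversarial robustness. For EP and exact inference it depends on the tail of the likelihood, and the probit is exactly the critical case. Both a more accurate posterior and a higher marginal likelihood can make a model less robust.

The results concern separable binary problems with a fixed length-scale, and Theorem 4(i) does not cover EP. They are also asymptotic. In particular, we expect the advantage of the logistic likelihood to appear only once $\log n$ is large compared with $s^2$.

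# Supplementary Material

Section A collects facts about the likelihood and the Gaussian approximations. Section B proves the results of Section 4, and Section C proves Theorem 2. Section D proves Proposition 3 and Theorem 3, and Section E proves the results of Section 6.

Throughout, $G,G_0,G_1,\dots$ are independent standard normal variables, $\bar\Phi$ is their tail function, and $\varphi_v$ is the density of $\mathcal N(0,v)$. We write $\bar\sigma_v=1-\sigma_v$ and $\phi_i=\phi(x_i)$.

## A SMOOTHED LIKELIHOODS AND FIXED POINTS

Define
$$\Lambda_v(t)=\begin{cases}t^p/p&\text{if }p<2\text{ or }v=0,\\ t^2/(2+2v)&\text{if }p=2,\\ t^2/(2v)&\text{if }p>2\text{ and }v>0.\end{cases}$$
Put $w=0$ for Laplace and $w=s^2$ otherwise. Then Eqn (3) says that $\Lambda_w(H)=\log n$.

**Lemma 1.** *Let $D_v=-\psi_v'/\psi_v$.*

*(a) For fixed $v\ge0$, each of $\psi_v(t)$, $\bar\sigma_v(t)$ and $g_v(t)$ equals $\exp(-(1+o(1))\Lambda_v(t))$ as $t\to\infty$.*

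*(b) The function $g_v$ is non-increasing, and $c\mapsto c+vg_v(c)$ is increasing.*

*(c) If $0\le v\le v'$ and $t\ge\sqrt{v'}$, then $\psi_v(t)\le3\psi_{v'}(t)$, $\bar\sigma_v(t)\le3\bar\sigma_{v'}(t)$ and $g_v(t)\le6g_{v'}(t)$.*

*(d) We have $-g_v'=g_v(D_v+g_v)$, and $vD_v(t)\le t$ for $t\ge0$. If $p\ge2$, then $\inf_{v\le s^2}D_v(t)\to\infty$ as $t\to\infty$.*

*Proof.* Convolution and integration preserve log-concavity, so $\psi_v$ and $\sigma_v$ are log-concave. Since $\psi_v$ is even, on $[0,\infty)$ it is non-increasing and satisfies $\psi_v\le g_v\le2\psi_v$.

(a) Let $v>0$, $t\ge0$ and $\lambda\in[0,1]$. Restricting the integral $\psi_v(t)=\int\psi(z)\varphi_v(t-z)\,dz$ to $[\lambda t,\lambda t+1]$, or splitting it at $\lambda t$, gives
$$\psi(\lambda t+1)\,\varphi_v((1-\lambda)t+1)\le\psi_v(t)\le\psi(\lambda t)+\varphi_v((1-\lambda)t).$$
For the lower bound take $\lambda=1$, $1/(1+v)$ or $0$, according as $p<2$, $p=2$ or $p>2$. For the upper bound take $\lambda$ close to $1$ if $p<2$, and close to $0$ if $p>2$. If $p=2$, convolve the inequality $\psi\le C_\epsilon\varphi_{1+\epsilon}$ instead. This proves the claim for $\psi_v$ and $g_v$, the case $v=0$ being our assumption. Integration gives it for $\bar\sigma_v$.

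(b) The first claim is the log-concavity of $\sigma_v$. For $v>0$, the density proportional to $\sigma(t)\varphi_v(t-c)$ has mean $c+vg_v(c)$ and variance $v(1+vg_v'(c))$. The variance is positive, which gives the second claim.

(c) We have $\psi_{v'}(t)=\mathbb E\,\psi_v(t-\sqrt{v'-v}\,G)\ge\Pr(0\le G\le1)\,\psi_v(t)\ge\psi_v(t)/3$. The other two inequalities follow.

(d) The identity follows by differentiating $\psi_v/\sigma_v$. For $v>0$,
$$vD_v(t)=t-\psi_v(t)^{-1}\int z\,\psi(z)\varphi_v(t-z)\,dz,$$
and pairing $z$ with $-z$ shows that the integral is non-negative for $t\ge0$. Finally, for $v\le s^2$ and $t\ge s$, log-concavity and (c) give
$$tD_v(t)\ge\log\frac{\psi_v(0)}{\psi_v(t)}\ge\log\frac{\psi_{s^2}(0)}{3\psi_{s^2}(t)}.$$
The right side is of order $t^2$ when $p\ge2$. ∎

**Derivation of Eqn (2).** For Laplace, Eqn (2) is the stationarity condition at the mode. For EP, $q$ is proportional to the prior times $\prod_i\exp(\nu_iy_if(x_i)-\tau_if(x_i)^2/2)$. Let $\Sigma_i$ be the variance of $f(x_i)$ under $q$. The cavity parameters are defined by $\tau_i=1/\Sigma_i-1/v_i$ and $\nu_i=m_i/\Sigma_i-c_i/v_i$. At a fixed point the moments match:
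$$m_i=c_i+v_ig_{v_i}(c_i),\qquad \Sigma_i=v_i+v_i^2g_{v_i}'(c_i).\tag{7}$$
The mean of $q$ is also its mode, so $\mu=s^2\sum_i(\nu_i-\tau_im_i)y_i\phi_i$. Here $\nu_i-\tau_im_i=(m_i-c_i)/v_i=\alpha_i$, as required.

Lemma 1(b) gives $\tau_i\ge0$, and hence $v_i\le s^2$. For Laplace, put $\tau_i=-g_0'(m_i)\ge0$. In both cases the covariance of $q$ is $s^2\langle\phi(x),S\phi(x')\rangle$, where
$$S=\Big(I+s^2\sum_i\tau_i\,\phi_i\otimes\phi_i\Big)^{-1}\preceq I.$$

## B PROOFS FOR THE BOUNDS ON THE ROBUST ERROR

For Laplace and EP, write $A=s^2\sum_i\alpha_i$.

**Lemma 2.** *Fix $\kappa,\epsilon>0$. For all large $n$ and every dataset with margin $\kappa$:*

*(a) for exact inference, $Z\ge Z_0:=\exp\big(-(1+\epsilon)^2H^2/(2s^2\kappa^2)\big)$;*

*(b) for Laplace and EP, $\kappa A\le\|\mu\|\le(1+\epsilon)H/\kappa$.*

*Proof.* Let $u$ witness the margin, and put $b=(1+\epsilon/2)H$.

(a) Write the prior as $f=sGu+f^\perp$, where $f^\perp$ is independent of $G$ and has covariance $s^2(k-u\otimes u)$. If $G\ge b/(s\kappa)$, then $y_if(x_i)\ge b+y_if^\perp(x_i)$ for all $i$. Since $L\ge1-\sum_i\bar\sigma_0(y_if(x_i))$, Lemma 1(a,c) gives, on this event,
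$$\mathbb E_0[L\mid G]\ge1-3n\bar\sigma_{s^2}(b)\ge1/2.$$
Thus $Z\ge\frac12\bar\Phi(b/(s\kappa))\ge Z_0$ for large $n$.

(b) First, $\kappa A\le\langle\mu,u\rangle\le\|\mu\|$. Next, $\|\mu\|^2=s^2\sum_i\alpha_im_i$. If $c_i\le b$, then Lemma 1 gives $m_i\le b+v_ig_{v_i}(b)\le b+1$. If $c_i>b$, it gives
$$\alpha_im_i\le6g_w(c_i)(c_i+1)\le1/(ns^2).$$
Therefore $\|\mu\|^2\le(b+1)A+1\le(b+1)\|\mu\|/\kappa+1$, and so $\|\mu\|\le(b+1)/\kappa+1$. ∎

### B.1 Proof of Proposition 1

Apply Lemma 2 with $\epsilon/2$. Under the prior, $f(x')-f(x)$ has standard deviation at most $s\gamma$. The exact posterior has density at most $1/Z$ with respect to the prior, so the probability in question is at most
$$2\exp\Big(-\big[(1+\epsilon)^2-(1+\epsilon/2)^2\big]\frac{H^2}{2s^2\kappa^2}\Big)\to0.$$
Under Laplace or EP, the increment is Gaussian. Its mean is at most $(1+\epsilon/2)H\gamma/\kappa$ in absolute value, and its standard deviation is at most $s\gamma$. The claim follows because $H\to\infty$. ∎

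### B.2 Proof of Proposition 2

Let $P$ be the data distribution and $\hat P$ the empirical distribution. We need the following form of the margin bound of Langford and Shawe-Taylor (2002) and McAllester (2003).

**Lemma 3.** *Fix $B,\Delta>0$ and $z\in\mathbb R$. With probability at least $1-1/n$, every $u$ with $\|u\|\le B$ satisfies*
$$P(yu(x)\le z)\le4\hat P(yu(x)\le z+\Delta)+\frac{4+4(1+B^2/\Delta^2)\log n}{n}.$$

*Proof.* Let $\mathrm{err}(f)=P(yf(x)\le z)$, with empirical version $\widehat{\mathrm{err}}(f)$. Let $\mathsf Q_u$ be the GP with mean $u$ and covariance $\Delta^2k/(2\log n)$. Then $\mathrm{KL}(\mathsf Q_u\|\mathsf Q_0)\le(B/\Delta)^2\log n$.

For each $f$ we have $\mathbb E_{\mathcal D}\exp(n(\mathrm{err}/2-\widehat{\mathrm{err}}))\le1$, because $1-(1-e^{-1})t\le e^{-t/2}$. By Markov's inequality, the $\mathsf Q_0$-average of this exponential is at most $n$ with probability at least $1-1/n$. On that event, the Donsker–Varadhan inequality gives, for all $u$,
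$$\mathbb E_{\mathsf Q_u}\mathrm{err}\le2\,\mathbb E_{\mathsf Q_u}\widehat{\mathrm{err}}+2\big(\mathrm{KL}(\mathsf Q_u\|\mathsf Q_0)+\log n\big)/n.$$
It remains to note that $\mathbb E_{\mathsf Q_u}\mathrm{err}\ge\frac12P(yu(x)\le z)$ and $\mathbb E_{\mathsf Q_u}\widehat{\mathrm{err}}\le\hat P(yu(x)\le z+\Delta)+1/n$. ∎

Since $\theta_*>0$, we have $\Lambda_0(zH)=(z/\theta_*)^p\log n$.

*Exact inference.* Now let $\mathrm{err}(f)=P(yf(x)\le zH)$. For each $f$, independence gives $\mathbb E_{\mathcal D}L(f)\le\exp(-n\bar\sigma_0(zH)\,\mathrm{err}(f))$. By Lemma 2(a) and Fubini's theorem,
$$\mathbb E_{\mathcal D}\,q(\mathrm{err}>t)\le\min\{1,\ e^{-n\bar\sigma_0(zH)t}/Z_0\}.$$
Integrating over $t>0$ yields
$$\mathbb E_{\mathcal D,x,y}\;q(yf(x)\le zH)\le\frac{1+\log(1/Z_0)}{n\bar\sigma_0(zH)}=n^{-1+(z/\theta_*)^p+o(1)}.$$
Markov's inequality completes the proof.

*Laplace and EP.* Fix $\epsilon>0$ and let $t=(z+2\epsilon)H$. If $m_i\le t$, then $c_i\le t$, and so $\alpha_i\ge g_{v_i}(t)\ge g_0(t)/6$. Hence, by Lemma 2(b),
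$$\hat P(y\mu(x)\le t)\le\frac{6A}{s^2ng_0(t)}\le n^{-1+((z+2\epsilon)/\theta_*)^p+o(1)}.$$
Apply Lemma 3 to $\mu/H$ at level $z+\epsilon$, with $B=2/\kappa$ and $\Delta=\epsilon$. It gives the same bound for the probability that $y\mu(x)\le(z+\epsilon)H$ at the test point. Outside that event, $q(yf(x)\le zH)\le\bar\Phi(\epsilon H/s)\to0$. Finally, let $\epsilon\to0$. ∎

### B.3 Proof of Theorem 1

Take $\epsilon$ so small that $z=(1+2\epsilon)\theta<\theta_*$. Outside the event in Proposition 2, Proposition 1 with $\gamma=\theta\kappa$ gives
$$\pi^y(x')\ge\sigma(\epsilon\theta H)\,(1-\delta/2-o(1))\ge1-\delta$$
for all $x'\in T$ and all large $n$. Now let $\epsilon\to0$. ∎

## C PROOF OF THEOREM 2

Let $I_j$ index the $n_j$ training points in cluster $j$. For $i\in I_j$, put $e_i=\phi_i-a_j\phi(o_j)$. Direct computation shows that $e_i$ is orthogonal to every $\phi(o_{j'})$, that $\|e_i\|^2=1-a_j^2$, and that for $l\in I_{j'}$,
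$$\langle e_i,e_l\rangle=a_ja_{j'}k(o_j,o_{j'})\big(e^{r_jr_{j'}\langle\xi_i,\xi_l\rangle}-1\big).$$
The spherical cap bound gives $\Pr(|\langle\xi_i,\xi_l\rangle|>t)\le2e^{-d_nt^2/2}$ for $i\ne l$. So, with probability tending to one,
$$n_j=n^{\lambda_j+o(1)},\qquad \max_{i\ne l}|\langle e_i,e_l\rangle|\le\epsilon_n=O\big(\sqrt{\log n/d_n}\big).\tag{8}$$
It suffices to prove convergence along every deterministic sequence of datasets satisfying Eqn (8).

Put $V_j=w(1-a_j^2)$, so that Eqn (4) says $\Lambda_{V_j}(b_jH)=\lambda_j\log n$. The optimality conditions for Eqn (5) provide $\beta_j\ge0$ with
$$F=\sum_j\beta_j\bar y_ja_j\phi(o_j),\qquad \|F\|^2=\sum_j\beta_jb_j.\tag{9}$$

### C.1 Exact Inference

Let $\omega=H^2/s^2$ and $W_j=\bar y_ja_jf(o_j)/H$. For $i\in I_j$, let $\zeta_i=y_if(x_i)-HW_j$. Under the prior, $\zeta$ is independent of $W$, its variances are $V_j$, and its covariances are at most $s^2\epsilon_n$. The vector $\sqrt\omega\,W$ is Gaussian with a fixed invertible covariance $\Gamma$.

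*Step 1: the marginal likelihood.* We claim that
$$\liminf\omega^{-1}\log Z\ge-\|F\|^2/2.\tag{10}$$
The vector $W^*=\Gamma\beta$ satisfies $W_j^*\ge b_j$ and $W^{*\top}\Gamma^{-1}W^*=\|F\|^2$. For large $n$, the cube $W^*+[\epsilon,2\epsilon]^J$ therefore has prior probability at least $\exp(-\omega(\|F\|^2/2+O(\epsilon)))$. On this cube, Lemma 1(a) gives
$$\mathbb E_0[L\mid W]\ge1-\sum_jn_j\bar\sigma_{V_j}((b_j+\epsilon)H)\to1.$$
Letting $\epsilon\to0$ proves the claim.

*Step 2: repulsion.* We claim that, for each $j$ and $0<\epsilon<b_j$,
$$\omega^{-1}\log\mathbb E_0\big[L\,\mathbf 1\{W_j\le b_j-\epsilon\}\big]\to-\infty.\tag{11}$$
Slepian's inequality (Slepian, 1962) states that, for centred Gaussian vectors with given variances, $\Pr(\zeta_i>z_i\ \forall i)$ is non-decreasing in the covariances. Integrating over the $z_i$ extends this to expectations of products of bounded, non-negative, non-decreasing functions.

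Fix a small $\chi>0$, and drop the factors of $L$ outside $I_j$. For large $n$ we may replace $\zeta_i$ by $s\sqrt\chi\,G_0+\sqrt{V_j-s^2\chi}\,G_i$. Splitting according to whether $s\sqrt\chi\,G_0>\epsilon H/2$, we find that on $\{W_j\le b_j-\epsilon\}$,
$$\mathbb E_0[L\mid W]\le e^{-\epsilon^2\omega/(8\chi)}+\exp\big(-n_j\,\bar\sigma_{V_j-s^2\chi}((b_j-\epsilon/2)H)\big).\tag{12}$$
If $\chi$ is small enough, Lemma 1(a) bounds the second term by $\exp(-n^c)$ for some $c>0$. Since $\omega=O(\log^2n)$ and $\chi$ is arbitrarily small, the claim follows.

*Step 3: concentration.* Let $P_1$ be the prior shifted by $HF$. By the Cameron–Martin formula,
$$\frac{dP_0}{dP_1}=\exp\Big(-\omega\Big[\sum_j\beta_jW_j-\|F\|^2/2\Big]\Big).$$
If $W_j>b_j-\epsilon$ for all $j$, then by Eqn (9) the bracket is at least $\|F\|^2/2-\epsilon\sum_j\beta_j$. The event $E_x=\{|f(x)/H-F(x)|>\eta/2\}$ has $P_1(E_x)\le2e^{-\omega\eta^2/8}$. Using $L\le1$ and Eqns (10) and (11), we obtain
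$$\sup_xq(E_x)\le2\exp\Big(-\omega\Big[\eta^2/8-\epsilon\sum_j\beta_j-o(1)\Big]\Big)+o(1).$$
This tends to zero when $\epsilon$ is small. Hence $yF(x)\ge\eta$ implies $\pi^y(x)\ge\sigma(\eta H/2)(1-o(1))\to1$, uniformly in $x$. ∎

### C.2 Laplace and EP

Since the variances of $q$ are at most $s^2$, it suffices to prove that $\|\mu-HF\|=o(H)$. The data have the fixed margin $\min_jb_j/\|F\|$, so $A$ and $\|\mu\|$ are $O(H)$ by Lemma 2(b). Moreover, $H=O(\log n)$ and $\epsilon_n\log n\to0$.

Let $A_j=s^2\sum_{i\in I_j}\alpha_i$ and $M_j=\bar y_ja_j\mu(o_j)$. Decompose $\mu=\mu^\circ+\mu^\perp$, where
$$\mu^\circ=\sum_jA_j\bar y_ja_j\phi(o_j),\qquad \mu^\perp=s^2\sum_i\alpha_iy_ie_i.$$
By Eqn (8), for $i\in I_j$,
$$\big|m_i-M_j-s^2(1-a_j^2)\alpha_i\big|\le\epsilon_nA,\tag{13}$$
and the right side is $o(1)$.

*Step 1: each cluster has a common level.* Some $i\in I_j$ has $\alpha_i\le A/(s^2n_j)\to0$. By Lemma 1(b,c), its cavity mean tends to infinity. Hence so does $m_i$, and by Eqn (13) so does $M_j$.

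Eqn (13) now gives $\min_im_i\to\infty$. By Lemma 1(b,c) again, $\min_ic_i\to\infty$ and $\max_i\alpha_i\to0$. It follows that, uniformly over $i\in I_j$,
$$c_i=M_j+o(1).\tag{14}$$
It also follows that $\|\mu^\perp\|^2\le s^2A\max_i\alpha_i+\epsilon_nA^2=o(H^2)$.

*Step 2: cavity variances.* This step concerns only EP with $p\ge2$, where $H^2=O(\log n)$. By Eqn (7) and Lemma 1(d), for large $n$,
$$\tau_i\Sigma_i=1-\Sigma_i/v_i=v_i\alpha_i\big(D_{v_i}(c_i)+\alpha_i\big)\le\alpha_im_i.$$
This has three consequences:

- $v_i=\Sigma_i+o(1)$ uniformly in $i$, because $\alpha_im_i\le6g_{s^2}(c_i)(c_i+1)\to0$;
- $\tau_i\ge\alpha_i$, because $\Sigma_i\le v_i$ and $D_{v_i}(c_i)\ge1$;
- $\operatorname{tr}(I-S)=\sum_i\tau_i\Sigma_i\le\|\mu\|^2/s^2=O(\log n)$.

For a lower bound on the variance, let $I'\subset I_j$ consist of the $\lceil n_j/2\rceil$ indices with the smallest $\alpha_i$, and put $\epsilon'=\epsilon_n+1/|I'|$. By Eqn (8), the average of $e_i\otimes e_i$ over $I'$ has operator norm at most $\epsilon'$, and the average of $e_i$ has norm at most $\sqrt{\epsilon'}$. Now
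$$\Sigma_i/s^2\ge\|e_i\|^2-\langle e_i,(I-S)e_i\rangle+2a_j\langle S\phi(o_j),e_i\rangle.$$
The average of the right side over $I'$ is at least $1-a_j^2-\epsilon'\operatorname{tr}(I-S)-2\sqrt{\epsilon'}$. Therefore
$$\text{some }i\in I_j\text{ has }\alpha_i\le\frac{2A}{s^2n_j}\text{ and }v_i\ge V_j-o(1).\tag{15}$$

For an upper bound, suppose that $A_j\ge\sqrt H$. Let $\bar\phi=a_j\phi(o_j)+\bar e$ be the average of the $\phi_i$, $i\in I_j$, with weights proportional to $\alpha_i$. Then $\|\bar e\|^2\le s^2\max_i\alpha_i/A_j+\epsilon_n\to0$.

Since $\tau_i\ge\alpha_i$, Jensen's inequality gives $S^{-1}\succeq A_j\,\bar\phi\otimes\bar\phi$. Testing this against $S\bar\phi$ gives $\langle\bar\phi,S\bar\phi\rangle\le1/A_j\to0$. Writing $\phi_i=\bar\phi-\bar e+e_i$ and using $S\preceq I$, we get $\|S^{1/2}\phi_i\|\le\|e_i\|+o(1)$. Thus
$$A_j\ge\sqrt H\quad\text{implies}\quad\max_{i\in I_j}v_i\le V_j+o(1).\tag{16}$$

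*Step 3: the levels.* For EP with $p\ge2$, put $v^\pm=V_j\pm\chi$, with $\chi>0$ small. In the other cases put $v^-=0$ and $v^+=w$. Then $v^-\le v_i\le v^+$ holds automatically, and $\Lambda_{v^\pm}=\Lambda_{V_j}$.

By Eqn (15), or by averaging in the other cases, some $i\in I_j$ has $v_i\ge v^-$ and $\alpha_i\le n^{-\lambda_j+o(1)}$. Lemma 1(c) gives $g_{v^-}(c_i)\le6\alpha_i$, and so $\Lambda_{v^-}(c_i)\ge(\lambda_j-o(1))\log n$.

If $A_j\ge\sqrt H$, then some $i\in I_j$ has $\alpha_i\ge n^{-\lambda_j-o(1)}$, and $v_i\le v^+$ by Eqn (16). Then $6g_{v^+}(c_i)\ge\alpha_i$, and so $\Lambda_{v^+}(c_i)\le(\lambda_j+o(1))\log n$.

Using Eqn (14) and letting $\chi\to0$, we conclude that
$$M_j\ge(b_j-o(1))H\ \text{ always},\qquad M_j\le(b_j+o(1))H\ \text{ if }A_j\ge\sqrt H.$$

*Step 4: convergence.* Clusters with $A_j<\sqrt H$ contribute $O(H^{3/2})$ to $\sum_jA_jM_j$. By Step 3 and the feasibility of $F$,
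$$\|\mu^\circ\|^2=\sum_jA_jM_j\le H\sum_jA_jb_j+o(H^2)\le H\langle\mu^\circ,F\rangle+o(H^2).$$
By Step 3 and Eqn (9), $\langle\mu^\circ,F\rangle=\sum_j\beta_jM_j\ge H\|F\|^2-o(H)$. Hence
$$\|\mu^\circ-HF\|^2\le H^2\|F\|^2-H\langle\mu^\circ,F\rangle+o(H^2)\le o(H^2).$$
Together with the bound on $\mu^\perp$ from Step 1, this completes the proof. ∎

## D PROOFS FOR TWO CLUSTERS

### D.1 Proof of Proposition 3

Put $\rho=e^{-h^2/2}$ and $U_\pm=b_\pm/a_\pm$. The function
$$F=\frac{(U_++\rho U_-)\,\phi(o_+)-(U_-+\rho U_+)\,\phi(o_-)}{1-\rho^2}$$
meets both constraints of Eqn (5) with equality and has positive multipliers. It is therefore the minimiser, and
$$\|F\|^2=\frac{U_+^2+U_-^2+2\rho U_+U_-}{1-\rho^2}.\tag{17}$$
The ratio $k(x,o_+)/k(x,o_-)=\rho e^{hx^{(1)}}$ is increasing in $x^{(1)}$. So $F$ changes sign exactly where $e^{hx^{(1)}}=(Q+\rho^{-1})/(Q+\rho)$. ∎

### D.2 Proof of Theorem 3

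Choose $\lambda\in(0,1]$ with $\lambda^{1/p}\theta_*<\theta$. In case (i) take $\lambda$ within $\epsilon/2$ of $(\theta/\theta_*)^p$, and in case (ii) take $\lambda=1$.

Use the two clusters of Proposition 3, with $d_n$ as in Theorem 2. Give the negative cluster probability $n^{\lambda-1}$ in case (i), and $1-1/\log n$ in case (ii). Then $\lambda_-=\lambda$ and $\lambda_+=1$.

Eqn (17) with $U_\pm=1/a_\pm$ shows that this distribution has a margin $\kappa(h)$ that is continuous in $h$, with $\kappa(h)\sim h/(a_+^{-1}+a_-^{-1})$ as $h\to0$. Eqn (6) gives $\gamma_*\sim h/(1+Q)$. Therefore
$$\lim_{h\to0}\frac{\gamma_*}{\kappa(h)}=\frac{(1+a_+/a_-)\,b_-}{a_+b_-+a_-b_+}.$$
As $a_+\to0$ and $a_-\to1$, Eqn (4) gives $b_+\to1$ and $b_-\to\lambda^{1/p}\theta_*$. The right side thus tends to $\lambda^{1/p}\theta_*<\theta$. We can therefore fix the radii so that $\gamma_*<\theta\kappa(h)$ for all small $h$. These values of $h$ produce every sufficiently small margin $\kappa$.

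At each point $(0,r_-\xi)$ of the negative cluster, $F=-b_-<0$. At the perturbed point $(\theta\kappa,r_-\xi)$, $F$ equals the positive constant $a_-F(\theta\kappa,0)$. By Theorem 2, with probability tending to one, every point of the negative cluster is broken. The robust error is then at least $1-o(1)$ times the probability of that cluster, which proves both claims. ∎

## E PROOFS FOR AMPLITUDE AND DIMENSION

### E.1 Proof of Theorem 4

Fix a sequence of datasets satisfying Eqn (8), so that $s_n$ is deterministic.

(i) We repeat Section C.1 with $H=s_n\sqrt{2\log n}$ and $\omega=2\log n$. The prior laws of $W$ and $\zeta/s$ do not depend on the amplitude. Letting $s\to\infty$ and using dominated convergence gives
$$\sup_sZ(s)\ge P_0(y_if(x_i)>0\ \forall i).$$
On the cube of Step 1, the conditional probability of this event is at least
$$1-\sum_jn_j\,\bar\Phi\Big((b_j+\epsilon)\sqrt{\frac{2\log n}{1-a_j^2}}\Big)\to1.$$
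So $Z(s_n)$ satisfies Eqn (10).

In Step 2, bound $\sigma$ by the non-decreasing function $\frac12+\frac12\mathbf 1_{(0,\infty)}$. The second term of Eqn (12) becomes
$$\exp\Big(-\frac{n_j}2\,\bar\Phi\Big((b_j-\epsilon/2)\sqrt{\frac{2\log n}{1-a_j^2-\chi}}\Big)\Big),$$
which is again at most $\exp(-n^c)$ for small $\chi$. So Eqn (11) holds.

Step 3 is unchanged, provided that $H\to\infty$. Suppose instead that $H\le K$ along a subsequence. Splitting according to whether $\max_iy_if(x_i)>CH$ gives $Z(s_n)\le n^{1-C^2}+\sigma(CK)^n$ for every $C>0$. This contradicts Eqn (10).

The resulting $b_j$ are those of the case $p>2$, so Section D.2 applies with $\theta_*=0$.

(ii) Put $H=(p\log(ns_n^2))^{1/p}$. For Laplace, the proof of Lemma 2(b) uses only that $H\to\infty$ and that $6g_0(c)(c+1)\le1/(ns_n^2)$ for $c>(1+\epsilon/2)H$. Both hold here. The data have margin $1/\|F\|$, so $\|\mu\|\le(1+o(1))H\|F\|$ and $A=O(H)$.

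Each cluster contains an index with $s_n^2\alpha_i\le A/n_j$. For this index, $g_0(m_i)=\alpha_i\le(ns_n^2)^{-1+o(1)}$, and so $m_i\ge(1-o(1))H$. Eqn (13) then gives $M_j\ge(1-o(1))H$. By Eqn (9), $\langle\mu,F\rangle\ge(1-o(1))H\|F\|^2$. Combined with the norm bound, this gives $\|\mu-HF\|=o(H)$. ∎

### E.2 Proof of Proposition 4

Let $r$ be the radius of the ball, and put $H=(p\log n)^{1/p}$. By Eqn (1), the process $f^\perp$ of Lemma 2(a) has increment variances no larger than those of $s\sum_{l=1}^dG_lx^{(l)}$. The Sudakov–Fernique inequality states that its expected maximum is then no larger either. Applying this to $f^\perp$ and $-f^\perp$ gives
$$\mathbb E\max_i|f^\perp(x_i)|\le s(1+2r\sqrt d)=o(H).$$
With probability at least $1/2$, independently of $G$, the maximum is at most twice this bound. If also $G\ge b/(s\kappa)$, where $b=(1+\epsilon/2)H$, then $L\ge1-n\bar\sigma_0(b-o(H))\ge1/2$.

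Thus Lemma 2(a) holds with the present $H$. The proofs of Propositions 1 and 2 and Theorem 1 for exact inference now apply with $\theta_*=1$. ∎
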